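# A Short Proof of the Ockham Efficiency Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelly's efficiency theorem says that, in a problem equipped with a simplicity concept, the normal Ockham strategies, the everywhere optimal solutions, and the unbeaten solutions coincide. It is proved here by comparing retractions in one simplest world and carrying the comparison up to every complexity class, with no case-by-case calculation of worst-case costs. The same comparison yields his variants for univocal and strongly simplified problems.

## 1 Problems and Simplicity

### 1.1 Worlds and Strategies

The definitions are those of Kelly (2007a), whose theorem 1 is the result to be proved. None of his propositions is assumed.

A **problem** consists of a nonempty set $K \subseteq I^\omega$ of **worlds** and a partition $\Theta$ of $I^\omega$ into **answers**. Write $H_w$ for the answer true in $w$ and $w|i$ for the first $i$ entries of $w$. The letters $d,e$ range over finite initial segments of worlds, and $d \le e$ means that $e$ extends $d$. The length of $e$ is $|e|$, and $e_-$ is $e$ without its last entry. Concatenation is written $*$. The sets

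$$K_e = \{w \in K : w \text{ extends } e\}$$

are a basis for the topology on $K$. A property holds **from $e$ onward** if it holds at each $d \ge e$, and **always** if it holds at each $d$.

A **strategy** $M$ assigns to each $e$ an answer or the abstention "?". Its output at **stage** $i$ in $w$ is $M(w|i)$. It is a **solution at** $e$ if, in each $w \in K_e$, its output is $H_w$ at all but finitely many stages. A **solution** is a solution at the empty sequence. If $e$ is nonempty and $? \ne M(e_-) \ne M(e)$, then $M$ **retracts** $M(e_-)$ at $e$.

One obvious fact will be used repeatedly: a strategy that converges to the truth in $w$, and gives an answer false in $w$ at stage $i$, retracts in $w$ after stage $i$.

### 1.2 Simplicity Concepts

Let $r : K \to \omega$ assign each world a **rank**, and let $r(e)$ be the least rank in $K_e$. Group the worlds of $K_e$ by rank, and list the nonempty groups in increasing order:

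$$C_0(e),\ C_1(e),\ \ldots$$

These are the **complexity classes** at $e$. The list may be finite, and the index $n$ ranges only over classes that exist.

A **forcible path** at $e$ is a choice of nonempty sets $S_n \subseteq C_n(e)$, one for each class, such that each lies in the closure of its successor, if it has one. Call $w$ a **root** at $e$ if $w \in S_0$ for some forcible path at $e$.

The problem is **simplified** by $r$ if:

- **(S1)** for each $k$, the worlds of rank at least $k$ form an open set;
- **(S2)** for each $k$ and each answer $H$, the set $H \cap r^{-1}(k)$ is open in $r^{-1}(k)$;
- **(S3)** worlds with the same true answer have the same rank;
- **(S4)** there is a forcible path at each $e$.

These are Kelly's conditions for a simplicity concept, stated for the ranking rather than for its spheres $\Lambda_k = \{w : r(w) \ge k\}$. The class $C_n(e)$ is his $\overline{\Lambda}_{e,n}$. He defines forcibility by boundaries rather than closures, which is equivalent because the classes are disjoint. A simplified problem is fixed throughout.

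### 1.3 Normal Ockham Strategies

An answer $H$ is **Ockham** at $e$ if $C_0(e) \subseteq H$. There is at most one such answer. At $e$, a strategy $M$ is:

1. **Ockham** if $M(e)$ is "?" or the Ockham answer at $e$;
2. **stalwart** if it does not retract, at $e$, an answer that is Ockham at $e$;
3. **responsive** if it gives answers at infinitely many stages in each world in $K_e$.

It is **normally Ockham** at $e$ if it has all three properties. Every solution at $e$ is responsive from $e$ onward.

## 2 Efficiency

### 2.1 Costs and Bounds

Suppose that $M$ converges to the truth in $w$. Its **cost** in $w$ is

$$\lambda(M,w) = (\epsilon(M,w), \rho(M,w)),$$

where $\epsilon(M,w)$ counts the stages at which $M$ gives a false answer and $\rho(M,w)$ lists, in increasing order, the stages at which it retracts. Both are finite.

Write $\sigma \preceq \tau$ if $\sigma$ is entrywise no greater than some subsequence of $\tau$ of the same length. Write $(b,\sigma) \preceq (c,\tau)$ if, in addition, $b \le c$. These relations are transitive.

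A **bound** is a pair $(c,\tau)$, where $c \le \omega$ and $\tau$ is a finite or infinite nondecreasing sequence of ordinals $\le \omega$ with no repeated finite entry. It **bounds $M$ over** a set $C$ if $\lambda(M,w) \preceq (c,\tau)$ for all $w \in C$. Kelly orders bounds by inclusion of the sets of costs below them, and takes the **worst-case cost** $\lambda_n(M,e)$ to be the least bound on $M$ over $C_n(e)$. All that is needed here is the resulting comparison:

$$\lambda_n(M,e) \le \lambda_n(N,e) \quad\text{iff}\quad \text{every bound on } N \text{ over } C_n(e) \text{ bounds } M \text{ over } C_n(e).$$

The inequality is **strict** if its converse fails.

### 2.2 Rivals

A **rival** of $M$ at $e$ is a solution at $e$ that agrees with $M$ on every proper initial segment of $e$. Write $M \le_e N$ if $\lambda_n(M,e) \le \lambda_n(N,e)$ for all $n$. A solution $M$ at $e$ is:

1. **optimal** at $e$ if $M \le_e N$ for every rival $N$ at $e$;
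2. **beaten** at $e$ if $N \le_e M$ for some rival $N$ at $e$, with strict inequality in some class;
3. **strongly beaten** at $e$ if the same holds with strict inequality in every class.

Three points of interpretation should be recorded. Worst cases are taken over the classes at $e$, and rivals agree up to and including $e_-$. Kelly's displayed definitions have slips in these indices, but this is how his proofs use them. Finally, "never beaten" is a condition on solutions, as his appeal to his proposition 22 presupposes. The theorem would otherwise be false, since perpetual abstention incurs no errors or retractions.

## 3 Ockham Strategies and Their Rivals

### 3.1 Ockham Answers

**Proposition 1 (persistence and convergence)**

1. *If $d \le e$ and $H$ is Ockham at $d$ but not at $e$, then $r(d) < r(e)$ and $H$ is false throughout $K_e$.*
2. *In each world $w$, the answer $H_w$ is Ockham at $w|i$ for all sufficiently large $i$.*

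**Proof of proposition 1.** (1) Since $K_e \subseteq K_d$, one has $r(d) \le r(e)$. Equality would give $C_0(e) \subseteq C_0(d) \subseteq H$, so $r(d) < r(e)$. By (S3), all worlds in $H$ have rank $r(d)$, so none is in $K_e$.

(2) For large $i$, all worlds in $K_{w|i}$ have rank at least $r(w)$, by (S1), and those of rank $r(w)$ lie in $H_w$, by (S2). ■

**Proposition 2 (normal Ockham behavior)** *Let $M$ be normally Ockham from $e$ onward and let $v \in C_n(e)$. In $v$, strategy $M$ converges to the truth and retracts at most $n$ times after stage $|e|$. If $n = 0$, it makes no error from stage $|e|$ on.*

**Proof of proposition 2.** By responsiveness and proposition 1.2, $M$ gives an answer at some stage after $|e|$ by which $H_v$ has become permanently Ockham. That answer is $H_v$, and stalwartness keeps it.

For $i \ge |e|$, the numbers $r(v|i)$ are nondecreasing and lie among the ranks of $C_0(e), \ldots, C_n(e)$, so they increase at most $n$ times. A retraction after stage $|e|$ drops an answer that was Ockham and has ceased to be so. By proposition 1.1, it requires an increase.

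If $n = 0$, then $v \in C_0(v|i)$ for all $i \ge |e|$, so Ockham answers at these stages are true in $v$. ■

Following Kelly, let $M^e$ be the result of **switching** an arbitrary strategy $M$ at $e$. At each $d \ge e$, it gives the Ockham answer if there is one and abstains otherwise. Elsewhere it agrees with $M$. From $e$ onward, $M^e$ is Ockham and stalwart by construction, and responsive by proposition 1.2. So by proposition 2, if $M$ is a solution at $e$, then $M$ and $M^e$ are rivals of each other at $e$.

### 3.2 Forcing

The next argument waits for a strategy to converge and then changes the world. That device goes back to Putnam (1965) and Gold (1967), and is used in Kelly's proposition 11. The point of the present formulation is that the whole retraction list in the starting world is retained, whatever it may be.

**Proposition 3 (appending retractions)** *Let $N$ be a solution at $e$, let $w$ be a root at $e$, and let $m \in \omega$. Each class $C_n(e)$ contains a world $u$ such that*

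$$\rho(N,u) = \rho(N,w) * \gamma,$$

*where $\gamma$ has at least $n$ entries, all greater than $m$, and such that $\epsilon(N,u) > m$ if $n > 0$.*

**Proof of proposition 3.** Fix a forcible path at $e$ with $w \in S_0$. The world $u$ will be found in $S_n$, by induction. For $n = 0$, take $u = w$.

Given $u \in S_n$, choose $j$ such that $N$ outputs $H_u$ in $u$ from stage $j$ on. Since $u$ is in the closure of $S_{n+1}$, some $u' \in S_{n+1}$ extends $u|(j+m)$. The retractions in $u'$ through stage $j+m$ are exactly those in $\rho(N,u)$. By (S3), $H_u$ is false in $u'$. So in $u'$, strategy $N$ errs at stages $j, \ldots, j+m$ and retracts again after stage $j+m$. ■

### 3.3 Comparison

In this subsection, $M$ is normally Ockham from $e$ onward, $N$ is a rival of $M$ at $e$, and $\tau$ lists the retractions of $M$ along $e$ through stage $|e|$. By proposition 2:

$$\text{for each } v \in C_n(e), \text{ the list } \rho(M,v) \text{ is } \tau \text{ followed by at most } n \text{ entries.} \tag{$\dagger$}$$

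**Proposition 4 (one root suffices)** *Suppose that there is a root $w$ at $e$ in which the answer retracted by $M$ at $e$, if any, is false. Then $M \le_e N$. The supposition holds whenever $e$ is empty or $M$ is Ockham at $e_-$.*

**Proof of proposition 4.** The two strategies share their retractions before stage $|e|$. If $M$ retracts at $e$, then $N(e_-) = M(e_-)$ is false in $w$, so $N$ retracts in $w$ at stage $|e|$ or later. Hence

$$\tau \preceq \rho(N,w).$$

Let $v \in C_n(e)$. If $n = 0$, then $\rho(M,v) = \tau \preceq \rho(N,w)$. Also $\epsilon(M,v) \le \epsilon(N,v)$, since $M$ errs in $v$ only before stage $|e|$, where it agrees with $N$.

If $n > 0$, choose $m$ above $\epsilon(M,v)$ and above every entry of $\rho(M,v)$. By $(\dagger)$, the world $u \in C_n(e)$ given by proposition 3 satisfies $\lambda(M,v) \preceq \lambda(N,u)$.

In either case, every bound on $N$ over $C_n(e)$ lies above $\lambda(M,v)$. So $M \le_e N$.

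For the last claim, a root exists by (S4). If $M$ retracts at $e$, the retracted answer is Ockham at $e_-$ by hypothesis and is not Ockham at $e$ by stalwartness. By proposition 1.1, it is false in every root. ■

**Proposition 5 (a violation costs a late retraction)** *Let $w \in C_0(e)$. Suppose that $N$ is not stalwart at $e$, or that $N(e)$ is an answer false in $w$. Then $\lambda_0(N,e) \not\le \lambda_0(M,e)$. If $w$ is a root at $e$, then $\lambda_n(N,e) \not\le \lambda_n(M,e)$ for every $n$.*

**Proof of proposition 5.** In the first case, $N$ retracts at $e$ an answer that the stalwart $M$ keeps. In the second, $N$ retracts in $w$ after stage $|e|$. Either way, $N$ has a retraction in $w$ later than every entry of $\tau$. So $(\omega,\tau)$ does not bound $N$ over $C_0(e)$, although it bounds $M$ there by $(\dagger)$.

If $w$ is a root, proposition 3 with $m = |e|$ gives a world in $C_n(e)$ in which $N$ has at least $n+1$ retractions later than every entry of $\tau$. Let $\omega^{(n)}$ consist of $n$ copies of $\omega$. Then $(\omega, \tau * \omega^{(n)})$ bounds $M$, but not $N$, over $C_n(e)$. ■

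## 4 The Efficiency Theorem

**Theorem 1 (Kelly's efficiency characterization)** *In a simplified problem, these conditions on a strategy $M$ are equivalent:*

1. *$M$ is a solution that is optimal at every $e$;*
2. *$M$ is normally Ockham at every $e$;*
3. *$M$ is a solution that is beaten at no $e$.*

**Proof of theorem 1.** Propositions 2 and 4 show that (2) implies (1), and (3) follows from (1) by the definitions.

Assume (3), so that $M$ is always responsive. If (2) fails, take a shortest $e$ at which $M$ fails to be Ockham or fails to be stalwart. Then $e$ is empty or $M^e$ is Ockham at $e_-$. So proposition 4, applied to $M^e$ with rival $M$, gives $M^e \le_e M$. An answer that is not Ockham at $e$ is false somewhere in $C_0(e)$, so proposition 5 makes the inequality strict in that class. Thus $M$ is beaten at $e$, contrary to (3). ■

### 4.1 Univocal and Strong Simplicity Cases

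A simplified problem is **univocal** if there is an Ockham answer at every $e$. It is **strongly simplified** if the complexity classes at the empty sequence themselves form a forcible path. In these cases the behavior of $M$ before $e$ can be arbitrary. The following statement contains Kelly's theorems 2 and 3.

**Theorem 2 (characterization from $e$ onward)** *Let the simplified problem be univocal or strongly simplified, and let cost be measured by $\lambda$ or by $\rho$ alone. For each $e$, these conditions are equivalent:*

1. *$M$ is a solution at $e$ and is optimal at every $d \ge e$;*
2. *$M$ is normally Ockham at every $d \ge e$;*
3. *$M$ is a solution at $e$ and is strongly beaten at no $d \ge e$.*

**Proof of theorem 2.** Both hypotheses imply that, for every $d$:

$$\text{each answer that is not Ockham at } d \text{ is false in some root at } d. \tag{R}$$

In the univocal case, such an answer is false throughout $C_0(d)$. In the strong case, since $K_d$ is open, a world in $K_d$ that is a limit of worlds of the next rank is a limit of such worlds within $K_d$. So the classes $C_n(d)$ form a forcible path, and every world in $C_0(d)$ is a root.

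Assume (2). Then $M$ is a solution at $e$ by proposition 2. An answer retracted at $d \ge e$ is not Ockham at $d$, so (R) and proposition 4 yield (1). That (1) implies (3) is immediate.

Assume (3), and suppose that $M$ fails to be Ockham or fails to be stalwart at some $d \ge e$. Since $M^d$ is stalwart at $d$, (R) and proposition 4 give $M^d \le_d M$. By (R), the world in proposition 5 can be taken to be a root. So the inequality is strict in every class, contrary to (3). Since $M$ is also responsive from $e$ onward, (2) holds.

For $\rho$ alone, delete the error coordinate throughout. Strictness was obtained from retractions only. ■

Kelly (2007a, section 6.2) restricts the strong case to $\rho$, on the ground that the most errors and the extra retraction may occur in different worlds. When worst cases are least upper bounds, as in his section 5, the restriction is unnecessary, because a bound must accommodate both worlds.

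### 4.2 Earlier Proofs

Efficiency arguments based on retractions appear in Schulte (1999), and Luo and Schulte (2005) characterize the learners that minimize mind changes in every subproblem. Other versions of the Ockham efficiency theorem are given by Kelly (2007b, 2007c) and, for random strategies, by Kelly and Mayo-Wilson (2010). The closest argument, and the only one I know for the present hypotheses, is that of Kelly (2007a). The content of propositions 1 and 2, the use of forcible paths, and the switch at a first violation all come from there.

That proof establishes four upper bounds and nine lower bounds on worst-case cost (his propositions 18 and 20). It then pairs them in three cases for sufficiency and three more for necessity (his propositions 21, 23 and 25). Propositions 4 and 5 replace all of this, for three reasons.

1. Forcing preserves the rival's entire retraction list in a root. So the single inequality $\tau \preceq \rho(N,w)$ serves for every class and for both directions of the theorem, and the rival's worst-case cost is never calculated.
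2. Errors in the simplest class are compared within the same world and play no part in strictness. So there is no need to maximize past errors or to prove them invariant (his proposition 19).
3. The forcing stays on one path at one $e$. So there is no need to show that paths or simplicity concepts survive new information (his propositions 6, 8, 9 and 12).
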